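# Limits of Parametric Closed-Loop Equilibria and the Role of Potentials in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibria of Markov games with continuous states are usually sought within a parametric class of policies, in the expectation that a more expressive class gives a better approximation of a Nash equilibrium. We study what can be concluded when the classes are only known to be universal, that is, nested and increasingly dense.

Our main result concerns unconstrained discounted games with bounded rewards, in which no agent is completely indifferent and the state has an atomless component that stays constant during an episode, such as a remembered initial state. We characterize the outcomes to which a universal sequence of finite classes can drive *all* equilibria. They are the outcomes at which no coalition that has a weighted potential can raise it by committing to other policies. If no two interacting agents have positively proportional interaction terms, every coarse correlated equilibrium is such a limit, and the parametric games can be made dominance solvable. For two agents, this happens in every game that is not a weighted Markov potential game.

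We also treat games with compact action sets, bounded transition densities and data continuous in the actions. There we give a necessary condition for a strict equilibrium to be approximated along every universal sequence, and a partial converse for finite action sets. The classes in our negative results are constructed for the purpose and are not standard architectures.

## 1 Introduction

In a Markov game, several agents control a common stochastic system, and each maximizes its own discounted return. A closed-loop policy maps the state to an action. When the state is continuous, the policies form an infinite-dimensional space. Each agent is therefore given a parametric class, and one looks for a profile from which no agent wants to deviate *within its class*.

Valcarcel Macua, Zazo and Zazo (2018) call this a parametric closed-loop Nash equilibrium (PCL-NE). For Markov potential games (MPGs), they obtain one by solving a single optimal control problem (OCP). They also argue informally, for general games, that a PCL-NE acts like a projection of an exact equilibrium onto the class, so that its error should vanish as the class becomes more expressive. Later work showed that the potential property is restrictive under state feedback (Leonardos et al., 2022; Zhang et al., 2021; Hosseinirad et al., 2023; Guo and Zhang, 2023). It is therefore natural to ask whether the potential is a computational convenience, or whether the approximation itself depends on it.

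Some difficulties are known. Restricted policy spaces may have no equilibrium, or equilibria that are not Nash (Bowling and Veloso, 2004). Refining an abstraction can increase exploitability (Waugh et al., 2009). Finite approximations of an infinite game can create correlation that the game itself lacks (Stinchcombe, 2005; Myerson and Reny, 2020). These results leave room for the hope that some equilibrium of a large enough class is always a good one.

The closest theory is that of robustness to incomplete information (Kajii and Morris, 1997). It has sufficient conditions in terms of potentials (Ui, 2001; Morris and Ui, 2005) and a converse for generic binary-action supermodular games (Oyama and Takahashi, 2020). In a related model, any rationalizable action can be made the unique one by perturbing beliefs (Weinstein and Yildiz, 2007). Those works perturb payoff types and information. Here the rewards, dynamics and information are fixed, and only the policy classes change.

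**Summary of contributions.** For games with a persistent continuous context and no completely indifferent agent, we prove the following.

- Theorem 1 characterizes the outcomes that universal classes can force, for any number of agents and without genericity, concavity or continuity assumptions. The only constraints come from coalitions that have a potential.
- Theorem 2 shows that, if no two agents are *aligned*, any coarse correlated equilibrium is the limit of unique PCL-NE. No rule for selecting among equilibria can then avoid it.
- Corollary 1 gives a dichotomy for two agents: either the game is a weighted MPG, or the conclusion of Theorem 2 holds.

For games with bounded transition densities, Theorem 3 gives a local counterpart. Section 5 exhibits a strongly monotone game in which the unique PCL-NE along a universal sequence stay exploitable by a fixed amount.

## 2 Problem Setting for Parametric Closed-Loop Games

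Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be the set of agents. The state set $\mathbb X$ and the action sets $\mathbb A_k$ are Borel subsets of Euclidean spaces. The initial state has law $\rho$, and $x_{i+1}\sim p(\cdot\mid x_i,a_i)$. The rewards $r_k$ are bounded and Borel, $\gamma\in[0,1)$, and there are no coupled constraints.

Let $\Pi_k$ be the set of Borel maps $\mathbb X\to\mathbb A_k$, and $\Pi=\prod_k\Pi_k$. The value of agent $k$ is

$$V_k(\pi)=\mathbb E\Big[\sum_{i\ge0}\gamma^i r_k(x_i,\pi(x_i))\Big].\tag{1}$$

For $B\subseteq\mathcal N$, we write $\pi[f_B]$ for the profile in which the agents of $B$ switch from $\pi$ to $f$. The *Nash gap* of $\pi$ is $\max_k\sup_{f_k\in\Pi_k}\big(V_k(\pi[f_k])-V_k(\pi)\big)$.

A *finite class* is a product $\Omega=\prod_k\Omega_k$, where $\Omega_k=\{\pi_k(\cdot,w_k):w_k\in\mathbb W_k\}$ and $\mathbb W_k$ is finite. The payoffs (1) define a finite game $\mathcal G(\Omega)$. A PCL-NE is a pure equilibrium of this game. Unlike Valcarcel Macua et al., we average over the initial state. Mixed equilibria always exist. A *correlated equilibrium* is a distribution on parameter profiles under which no agent gains by applying a map $\mathbb W_k\to\mathbb W_k$ to its own parameter. Pure and mixed equilibria are special cases.

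Theorems 1 and 2 use the first two assumptions below. Theorem 3 uses only the third.

**Assumption 1 (persistent context).** The state is $x=(c,y)$, the component $c$ never changes, and its law $\rho_C$ is atomless.

The context may be a channel realization or a task descriptor. Every game with atomless $\rho$ satisfies Assumption 1 once the policies may recall $x_0$. The dynamics of $y$ are arbitrary.

**Assumption 2 (no indifferent agent).** For each $k$, there are profiles $\pi^{k,0},\pi^{k,1}$ that differ only in the policy of $k$ and satisfy $V_k(\pi^{k,1})>V_k(\pi^{k,0})$.

**Assumption 3 (fresh noise).** The law $\rho$ is atomless, and $p(\cdot\mid x,a)\le c_p\,\rho$ for a constant $c_p$. The sets $\mathbb A_k$ are compact. For every $x$, the map $r_k(x,\cdot)$ is continuous and $a\mapsto p(\cdot\mid x,a)$ is continuous in total variation.

Under Assumption 1, let $d(f,g)$ be the outer $\rho_C$-measure of $\{c:f(c,\cdot)\ne g(c,\cdot)\}$. Under Assumption 3, let $d(f,g)=\rho\{f\ne g\}$. In both cases the values are Lipschitz with respect to $d$.

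Fix a countable *reference family* $D=\prod_kD_k\subseteq\Pi$, for instance all neural networks with rational weights.

**Definition 1.** Finite classes $\Omega^1\subseteq\Omega^2\subseteq\cdots$ form a *universal sequence* if $\min_{g\in\Omega^n_k}d(f,g)\to0$ for every $k$ and every $f\in D_k$.

To describe limits, we use *correlated policies*. These are Borel maps $b:\mathbb X\times[0,1]\to\prod_k\mathbb A_k$, viewed as lotteries over the profiles $b^\omega=b(\cdot,\omega)$ with $\omega$ uniform. Functions of a profile extend to lotteries by taking expectations. We call $b$ a *coarse correlated equilibrium* (CCE; Moulin and Vial, 1978) if $V_k(b)\ge V_k(b[f_k])$ for all $k$ and all $f_k\in\Pi_k$.

Under Assumption 1, a *statistic* is a function $\Psi(\pi)=\int\psi(c,\pi)\,\rho_C(dc)$. Here $\psi$ is bounded, depends on $\pi$ only through $\pi(c,\cdot)$, and is such that $\psi(c,b^\omega)$ is Borel in $(c,\omega)$ for every correlated policy $b$. Expectations of bounded Borel functions of the trajectory are statistics. So is the regret

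$$\mathrm{Reg}_{k,f}(\pi)=\int\big(v_k(c,\pi[f_k])-v_k(c,\pi)\big)_+\,\rho_C(dc),$$

where $v_k$ is the value conditional on the context.

Fix a countable family $\mathcal S$ of statistics that contains $\pi\mapsto V_k(\pi[f_B])$ and $\mathrm{Reg}_{k,f}$ for all $k$, all $B\subseteq\mathcal N$ and all $f\in D$. We write $m^n\to b$ if $\Psi(m^n)\to\Psi(b)$ for every $\Psi\in\mathcal S$.

**Definition 2.** A correlated policy $b$ *can be forced* if there is a universal sequence such that $m^n\to b$ for every choice of correlated equilibria $m^n$ of $\mathcal G(\Omega^n)$.

## 3 Standard Approach to Parametric Equilibria

The game is a *weighted MPG* if there are weights $\lambda_k>0$ and a function $\Phi$ such that, for all $k$, $\pi$ and $f_k$,

$$\lambda_k\big(V_k(\pi)-V_k(\pi[f_k])\big)=\Phi(\pi)-\Phi(\pi[f_k]).\tag{2}$$

In Valcarcel Macua et al., the weights are equal and $\Phi$ is the objective of an OCP. Their method maximizes $\Phi$ over the class. In our setting it has the following elementary guarantee.

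**Proposition 1.** *Under Assumption 1 or 3, let the game be a weighted MPG with $\sup_D\Phi=\sup_\Pi\Phi$. Along every universal sequence, the maximizers $\pi^n$ of $\Phi$ over $\Omega^n$ are PCL-NE, and their Nash gap tends to zero.*

Indeed, (2) makes $\Phi$ bounded and $d$-continuous, so $\Phi(\pi^n)\to\sup_\Pi\Phi$. Agent $k$ gains at most $(\sup_\Pi\Phi-\Phi(\pi^n))/\lambda_k$ from any deviation.

Without a potential, the usual argument takes two steps: *i)* an equilibrium of a large class resists a good approximation of any fixed deviation; *ii)* hence it resists every deviation. The second step exchanges two quantifiers, since the profitable deviation may change with the class. The first step alone gives only the CCE inequalities. The next section determines what else must survive.

## 4 Limits of Parametric Closed-Loop Equilibria

We need a few notions for an arbitrary bounded game $U=(U_k)$ on $\Pi$. Unless stated otherwise, $U=V$.

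A *rectangle* $R$ for the pair $\{k,j\}$ consists of a profile $\pi$ and policies $f_k,f_j$. Put

$$\Delta_R\Psi=\Psi(\pi)-\Psi(\pi[f_k])-\Psi(\pi[f_j])+\Psi(\pi[f_{\{k,j\}}]).\tag{3}$$

Let $L_{kj}\subseteq\mathbb R^2$ be the span of the vectors $(\Delta_RU_k,\Delta_RU_j)$. The two agents *interact* if $L_{kj}\ne\{0\}$. They are *aligned* if $L_{kj}$ is a line of positive slope.

**Definition 3.** A nonempty set $S\subseteq\mathcal N$ is a *potential coalition* if it is connected in the graph of interactions, and there are positive weights $(\lambda_k)_{k\in S}$ with sum one and a function $\Phi_S$ such that (2) holds for $U$ and every $k\in S$.

We use the four-cycle criterion of Monderer and Shapley (1996), which holds for arbitrary strategy sets. It says that such a $\Phi_S$ exists if and only if $\lambda_k\Delta_RU_k=\lambda_j\Delta_RU_j$ for all $k,j\in S$ and all their rectangles. By connectedness the weights are unique.

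Order $S$ arbitrarily, and let $S_k$ be the set of predecessors of $k$. The advantage of $\pi$ over a joint commitment to $f$ is

$$\Gamma_S(\pi,f)=\Phi_S(\pi)-\Phi_S(\pi[f_S])=\sum_{k\in S}\lambda_k\Big(U_k(\pi[f_{S_k}])-U_k(\pi[f_{S_k\cup\{k\}}])\Big).\tag{4}$$

Every single agent is a potential coalition. Any larger one contains an aligned pair.

**Theorem 1.** *Let Assumptions 1 and 2 hold. A correlated policy $b$ can be forced, for every choice of $D$ and $\mathcal S$, if and only if*

$$\Gamma_S(b,f)\ge0\qquad\text{for every potential coalition }S\text{ and every }f\in\Pi.\tag{5}$$

*If (5) fails at some $f\in D$, then $b$ cannot be forced for that $D$.*

The proof is in Appendix B. For single agents, (5) says that $b$ is a CCE. For $S=\mathcal N$, it says that $b$ maximizes the potential, which is the OCP of Section 3. The theorem states that these conditions, and their analogues for intermediate coalitions, form a complete list.

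When only single agents are potential coalitions, a stronger conclusion holds (proof in Appendix C).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that no two agents are aligned. For every CCE $b$ there is a universal sequence with the following properties. Iterated elimination of strictly dominated policies leaves a single profile $\pi^n$ in each $\mathcal G(\Omega^n)$, and $\pi^n\to b$.*

The construction does not need a large class. Given any finite class $F$ and $\delta\in(0,1/2]$, it adds one integer parameter with range $T=O(\delta^{-1}\log\delta^{-1})$, where the constant depends only on the game. The new class reproduces every policy of $F$ within distance $2\delta$. Yet best-response dynamics, from any start, reach a profile that imitates $b$ within $T$ rounds.

**Corollary 1.** *Let $N=2$ and let Assumptions 1 and 2 hold. Either the game is a weighted MPG, or every CCE $b$ is the limit of the unique PCL-NE $\pi^n$ along some universal sequence. In the second case,*

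$$\liminf_n\ \big(\text{Nash gap of }\pi^n\big)\ \ge\ \max_k\sup_{f_k\in D_k}\int_0^1\big(V_k(b^\omega[f_k])-V_k(b^\omega)\big)_+\,d\omega .$$

The right side is positive unless almost every $b^\omega$ resists all reference deviations.

The mechanism is as follows. A policy of *level* $t\in\{0,\dots,T\}$ follows $b$ on a fraction $t/T$ of the contexts, and a given policy on the rest. Climbing one level changes the payoff by $O(1/T)$. Abreu and Matsushima (1992) overcome a cost of this size with a small fine, but we have no transfers to impose.

Instead, we reserve a fraction $\delta$ of the contexts, in which the agents' play is *correlated* according to who has the higher level. A dyadic decomposition of the comparison matrix, as in Kwapień and Pełczyński (1970), makes this correlation worth order $\delta/\log T$, which exceeds $1/T$. The game thus pays the fine itself. The available payments are the vectors in $L_{kj}$, and this is why only potentials resist.

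Under Assumption 3 there is no persistent context, and we obtain a local result. For a profile $\pi^*$, let $Q^*_k(x,a)$ be its action-value functions and $\eta^*=\sum_i\gamma^i\,\mathrm{law}(x_i)$ its occupancy measure. Call $\pi^*$ a *strict equilibrium* if, for every $k$ and $\rho$-almost every $x$, the action $\pi^*_k(x)$ is the unique maximizer of $Q^*_k(x,\cdot,\pi^*_{-k}(x))$. Its *stage game* is

$$U_k(\pi)=\int Q^*_k(x,\pi(x))\,\eta^*(dx).$$

We write $\|\cdot\|_1$ for the $L^1(\rho)$ norm, summed over agents in the case of profiles.

**Theorem 3.** *Let Assumption 3 hold, and let $\pi^*$ be a strict equilibrium.*

*(a) Suppose that along every universal sequence there are mixed equilibria with $\liminf_n\mathbb E\|\pi-\pi^*\|_1=0$. Then there is a probability vector $\theta$ on the potential coalitions of the stage game such that*

$$\sum_S\theta_S\,\Gamma_S(\pi,\pi^*)\le0\qquad\text{for all }\pi\in\Pi.\tag{6}$$

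*If no two agents are aligned in the stage game, then for almost every $x$ and all $a$,*

$$\sum_k\theta_k\Big(Q^*_k(x,a)-Q^*_k(x,\pi^*_k(x),a_{-k})\Big)\le0.\tag{7}$$

*(b) Conversely, let the action sets be finite and each $D_k$ be $d$-dense in $\Pi_k$. Suppose that, for some probability vector $\theta$ on $\mathcal N$ and some $c_0>0$, the left side of (7) is at most $-c_0$ for almost every $x$ and all $a\ne\pi^*(x)$. Then along every universal sequence there are mixed equilibria with*

$$\mathbb E\|\pi-\pi^*\|_1=O\big(\max_k d(\pi^*_k,\Omega^n_k)\big).$$

The proof is in Appendix D. Condition (7) is a Minty-type inequality. It must hold for *all* joint actions, with weights that do not depend on the state. Part (b) makes the projection heuristic rigorous when this inequality holds with a margin.

## 5 Examples

**Example 1 (a strongly monotone game).** Let $N=2$, $\mathbb A_k=[-1,1]$, and

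$$r_k(x,a)=-\tfrac12a_k^2+\kappa_k(x)\,a_1a_2,\qquad \kappa_k(x)\in[0.6,\,0.7].$$

First let the state consist of the context alone. Best replies are contractions, the game is strongly monotone, and its only equilibrium is $a=0$.

If $\kappa_1/\kappa_2$ is constant, the game is a weighted MPG. Otherwise, rectangles supported on different sets of contexts show that $L_{12}=\mathbb R^2$. In that case, let $b$ make both agents play a common fair sign. Each earns $\kappa_k-\frac12>0$ per step, while a deviator earns at most zero in expectation. So $b$ is a CCE.

The gain from a best reply, $\frac1{2(1-\gamma)}\int(\pi_k-\kappa_k\pi_j)^2\,d\rho$, is a statistic, and we include it in $\mathcal S$. Theorem 2 then gives a universal sequence whose unique PCL-NE have limiting Nash gap at least $0.045/(1-\gamma)$.

Now keep these rewards, with $\kappa_1/\kappa_2$ not almost surely constant, and take any controlled dynamics that satisfy Assumption 3. The profile $\pi^*=0$ is a strict equilibrium with $Q^*_k=r_k$. Inequality (7) fails at $a=(1,1)$ for every $\theta$. Hence some universal sequence keeps all mixed equilibria away from $\pi^*$.

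**Example 2 (power control).** Two users choose $a_k\in\{0,1\}$. The state is a context of bounded positive channel gains, and

$$r_k=a_k\Big(\log\big(1+\tfrac{h_k}{1+\iota_ka_j}\big)-\mathrm{price}_k\Big).$$

Each price lies strictly between the user's rates with and without interference. With a common receiver, $\iota_k=h_j$. This is the rate function in the medium access example of Valcarcel Macua et al., and the game is an MPG.

With separate receivers, suppose that the ratio of the two users' rate losses from interference is not almost surely constant. Then the users are not aligned. Playing the fully mixed equilibrium in each context is a CCE with zero payoffs. Hence, along some universal sequence, the unique PCL-NE have payoffs tending to zero. In contrast, every pure equilibrium of the unrestricted game has positive total payoff.

## 6 Conclusions

For games with a persistent continuous context and no indifferent agent, we have characterized the limits that universal policy classes can force. The potential inequalities of coalitions are the only constraints. In the absence of aligned agents, expressiveness and uniqueness of the parametric equilibrium together guarantee nothing beyond coarse correlation.

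Our negative results concern exact equilibria of specially designed classes. They do not exclude approximate equilibria near a true one, nor good behavior of a particular architecture. They show that a general convergence proof must use more than universality. Coupled constraints, and the cases between the two parts of Theorem 3, remain open.

## Appendix A. Construction of the Policy Classes

Throughout, $M>0$ bounds the absolute values of the payoffs of the game $U$ under consideration. Different parameters may give the same policy. Deleting such repetitions preserves all the properties that we establish.

### A.1 Nesting

A property of finite classes is *open* if it persists when each policy is moved by a sufficiently small $d$-distance.

**Lemma 1.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be open properties. Suppose that for every $n$, every finite class $F$ and every $\delta>0$, some class with property $\mathcal P_n$ contains a policy within $\delta$ of each policy of $F$. Then there is a universal sequence in which $\Omega^n$ has property $\mathcal P_n$.*

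*Proof.* Enumerate each $D_k$. Construct classes $\Xi^n$ inductively by applying the hypothesis, with tolerance $\delta_n$, to $\Xi^{n-1}$ enlarged by the first $n$ reference policies of each agent. Each of these policies is assigned a successor in $\Xi^n$ within distance $\delta_n$. Choose $\delta_n\le2^{-n}$ decreasing so fast that moving the policies of $\Xi^n$ by $\sum_{l>n}\delta_l$ preserves $\mathcal P_n$.

By the Borel–Cantelli lemma, each chain of successors converges in $d$ to a Borel policy. Fix the limit so that it depends only on the tail of the chain. Let $\Omega^n$ be obtained by replacing each policy of $\Xi^n$ with its limit. Then $\Omega^n$ has property $\mathcal P_n$. The classes are nested, because a policy and its successor have the same limit. The first $n$ reference policies are within $\sum_{l\ge n}\delta_l$ of $\Omega^n$. ∎

### A.2 Levels and payments

We first build randomized policies that share a random seed. Fix the following data:

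- a finite class $F$, a correlated policy $b$, and $\delta\in(0,1/2]$;
- for each $k$, profiles $\pi^{k,0},\pi^{k,1}$ that differ at most in the policy of $k$;
- a finite nonempty list $E$ of *terms*. A term $e$ consists of agents $k_e<j_e$, a rectangle $R_e$ for them, an integer $n_e$ and a real number $\alpha_e$.

Put $\bar n=\max_e|n_e|$ and $L=\lceil\log_2(T+2\bar n+1)\rceil$.

**Lemma 2.** *Suppose that $8|E|L\max_e|\alpha_e|\le\delta T$. There are randomized policies $\sigma_k^{f_k,t_k}$, for $f_k\in F_k$ and $t_k\in\{0,\dots,T\}$, with these properties. The policy $\sigma_k^{f_k,0}$ equals $f_k$ with probability at least $1-\delta$, and $\sigma_k^{f_k,T}$ does not depend on $f_k$. For every bounded function $\Psi$ of profiles for which the expectations are defined,*

$$\begin{aligned}\mathbb E\Psi(\sigma^{f,t})={}&(1-\delta)\int_0^1\Psi(b[f_{B(u)}])\,du+\frac\delta{2N}\sum_k\Big(\tfrac{t_k}T\Psi(\pi^{k,1})+\big(1-\tfrac{t_k}T\big)\Psi(\pi^{k,0})\Big)\\&+\frac\delta2\Psi_0+\frac1T\sum_e\alpha_e\,\mathbf 1\{t_{k_e}-t_{j_e}>n_e\}\,\Delta_{R_e}\Psi ,\end{aligned}\tag{8}$$

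*where $B(u)=\{k:t_k\le uT\}$ and $\Psi_0$ does not depend on $(f,t)$.*

*Proof.* The seed selects one of three branches.

*Branch 1, with probability $1-\delta$.* Draw $u,\omega$ independently and uniformly in $[0,1)$. Agent $k$ plays $b_k^\omega$ if $u<t_k/T$, and $f_k$ otherwise.

*Branch 2, with probability $\delta/2$.* Draw $k$ and $u$ uniformly. The profile $\pi^{k,1}$ is played if $u<t_k/T$, and $\pi^{k,0}$ otherwise. Only agent $k$ needs to know $t_k$.

*Branch 3, with probability $\delta/2$.* Draw $e$ uniformly, and write $k=k_e$, $j=j_e$. The other agents play the base profile of $R_e$. Agents $k$ and $j$ choose between their two policies in $R_e$ according to fair signs $s_k,s_j$, where $+1$ selects the base policy. The expectation of $\Psi$ is then its average over the four corners plus $\frac14\mathbb E[s_ks_j]\Delta_{R_e}\Psi$.

To define the signs, write $t_k+\bar n$ and $t_j+n_e+\bar n$ with $L$ binary digits, most significant first. Draw a position $\ell$ uniformly in $\{1,\dots,L\}$. Draw independent fair signs, one for each binary string of length $\ell-1$ and one spare for each of the two agents.

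- If the $\ell$-th digit of its number is $1$, agent $k$ uses the sign attached to the preceding digits. Otherwise it uses its spare.
- Agent $j$ does the same, except that it uses the attached sign when its $\ell$-th digit is $0$.

The agents use the same random variable exactly when $\ell$ is the first position at which their numbers differ and the number of $k$ is larger. Thus the correlation is $L^{-1}\mathbf 1\{t_k-t_j>n_e\}$.

Finally, multiply $s_k$ by an independent sign of mean $8|E|L\alpha_e/(\delta T)\in[-1,1]$. Adding the three branches gives (8). ∎

For each pair $k<j$, let $v^{kj}:\mathbb Z\to L_{kj}$ be a finitely supported function, with coordinates $v_k^{kj}$ and $v_j^{kj}$. We call these functions *payments*. By the definition of $L_{kj}$, we can choose the terms so that

$$v^{kj}(n)=\sum_{e:\ (k_e,j_e,n_e)=(k,j,n)}\alpha_e\,(\Delta_{R_e}U_k,\Delta_{R_e}U_j).$$

Let $G_k(f,t)$ be $T$ times the change in $\mathbb EU_k(\sigma^{f,t})$ when $t_k$ increases by one. By (8),

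$$G_k(f,t)=(1-\delta)\,g_k(f,t)+h_k+P_k(t).\tag{9}$$

Here $h_k=\frac\delta{2N}\big(U_k(\pi^{k,1})-U_k(\pi^{k,0})\big)$ and, with $B_k=\{j:t_j\le t_k\}$,

$$\begin{aligned}g_k(f,t)&=U_k(b[f_{B_k\setminus\{k\}}])-U_k(b[f_{B_k}]),\\P_k(t)&=\sum_{j>k}v_k^{kj}(t_k-t_j)-\sum_{j<k}v_k^{jk}(t_j-t_k-1).\end{aligned}\tag{10}$$

We use (9) and (10) as definitions for all $t\in\mathbb Z^N$. Note that $|g_k|\le2M$.

### A.3 Choosing the payments

The next lemma is where potential coalitions appear. It weights the levels geometrically, a device also used by Oyama and Takahashi (2020).

**Lemma 3.** *Given $U$, $b$, a finite class $F$ and $\tau>0$, there are $\varepsilon>0$, real numbers $o_k$ and payments with the following property. Put $\nu_k=e^{-\varepsilon t_k-o_k}$ and $\bar\nu_k=\nu_k/\sum_j\nu_j$. Then for all $f\in F$ and $t\in\mathbb Z^N$,*

$$\sum_k\bar\nu_k\big(g_k(f,t)+P_k(t)\big)\ge\min_S\Gamma_S(b,f)-\tau,\tag{11}$$

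*where the minimum is over potential coalitions.*

*Proof.* Let $q_{kj}(z)$ be the orthogonal projection onto $L_{kj}$ of the vector $(e^{-z},-1)/(1+e^{-z})$. It has norm at most one and is $1$-Lipschitz in $z$. If $k$ and $j$ interact, it vanishes for at most one $z$. Choose the $o_k$ so that $q_{kj}(o_k-o_j)\ne0$ for every interacting pair.

For $K>0$, put $\chi(z)=(K-|z|)_+$ and define

$$v^{kj}(n)=(\chi\,q_{kj})(\varepsilon n+o_k-o_j).$$

Let $z_{kj}=\varepsilon(t_k-t_j)+o_k-o_j$. At this point, the vector being projected is $(\nu_k,-\nu_j)/(\nu_k+\nu_j)$. The function $\chi q_{kj}$ is $(K+1)$-Lipschitz. Hence the contribution of the pair to $\sum_l\bar\nu_lP_l$ satisfies

$$\bar\nu_kv_k^{kj}(t_k-t_j)-\bar\nu_jv_j^{kj}(t_k-t_j-1)\ge(\bar\nu_k+\bar\nu_j)\,\chi(z_{kj})\,|q_{kj}(z_{kj})|^2-(K+1)\varepsilon.$$

We claim that, for some $K$ and all $\varepsilon\in(0,1]$, $f\in F$ and $t\in\mathbb Z^N$,

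$$\sum_k\bar\nu_kg_k(f,t)+\sum_{k<j}(\bar\nu_k+\bar\nu_j)\,\chi(z_{kj})\,|q_{kj}(z_{kj})|^2\ge\min_S\Gamma_S(b,f)-\frac\tau2.\tag{12}$$

Given the claim, any $\varepsilon\le1$ with $N^2(K+1)\varepsilon\le\tau/2$ yields (11).

Suppose that the claim is false, and take violations of (12) with $K\to\infty$. Pass to a subsequence along which $f$ is constant, the ordering of the $t_k$ (including ties) is constant, and $\bar\nu\to\nu^*$. The numbers $g_k$ are then constant. Let $S^*$ be the support of $\nu^*$.

The second sum in (12) stays bounded. For $k,j\in S^*$, the number $z_{kj}$ has a finite limit, so $\chi(z_{kj})\to\infty$ and therefore $q_{kj}(z_{kj})\to0$. This has two consequences.

- The vector $(\nu_k^*,-\nu_j^*)$ is orthogonal to $L_{kj}$. By the four-cycle criterion, each connected component $S$ of $S^*$ is a potential coalition, with weights proportional to $\nu^*$.
- If $k,j\in S^*$ and $t_k=t_j$, then $z_{kj}=o_k-o_j$. By the choice of $o$, these agents do not interact.

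Moreover, if $k\in S^*$ and $j\notin S^*$, then $\nu_j/\nu_k\to0$, so $t_j>t_k$.

Order each component $S$ by increasing level, breaking ties arbitrarily. For $k\in S$, the set $B_k\setminus\{k\}$ contains the predecessors $S_k$. Its other members are tied with $k$ or lie in other components of $S^*$, so they do not interact with $k$. Switching their policies does not change the difference that defines $g_k$. Hence

$$g_k=U_k(b[f_{S_k}])-U_k(b[f_{S_k\cup\{k\}}]).$$

By (4), $\sum_k\nu_k^*g_k$ is a convex combination of the numbers $\Gamma_S(b,f)$. The second sum in (12) is nonnegative, so (12) holds far along the subsequence. This is a contradiction. ∎

### A.4 Removing the seed

We use an elementary approximate form of purification (Dvoretzky, Wald and Wolfowitz, 1951). Partition the contexts (under Assumption 1) or the states (under Assumption 3) into cells. Draw one independent seed per cell, common to all agents and all parameters. This turns each $\sigma_k^{f_k,t_k}$ into a deterministic policy $\pi_k^{f_k,t_k}$.

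**Lemma 4.** *For a suitable sequence of partitions, the following hold for each $(f,t)$, with convergence in probability over the seeds.*

*(i) Under Assumption 1, $\Psi(\pi^{f,t})\to\mathbb E\Psi(\sigma^{f,t})$ for every statistic $\Psi$.*

*(ii) Under Assumption 3, $V_k(\pi^{f,t})\to V_k(\mu^{f,t})$. Here $\mu^{f,t}(\cdot\mid x)$ is the law of $\sigma^{f,t}(x)$, sampled afresh at each step. Also, $\|\pi_k^{f_k,t_k}-\pi_k^*\|_1\to\mathbb E\|\sigma_k^{f_k,t_k}-\pi_k^*\|_1$ for any fixed $\pi^*$.*

*In both cases, $d(\pi_k^{f_k,0},f_k)\le2\delta$ with probability tending to one.*

*Proof.* For (i), use $n$ cells of equal mass. Then $\Psi(\pi^{f,t})$ is a sum of $n$ independent terms of size $O(1/n)$, and it has the required mean.

For (ii), use nested finite partitions that separate points. Truncate the return at a horizon $H$, and run two trajectories that are independent given the seeds. Reveal the seed of a cell when it is first visited. Until some cell is visited twice, the pair evolves as two independent trajectories under $\mu^{f,t}$.

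Under the latter law, the finitely many states are almost surely distinct, since all transition laws are atomless. So the probability that two of them share a cell tends to zero. The first two moments of the truncated value therefore converge to the truncated $V_k(\mu^{f,t})$ and its square. Discounting controls the tail.

The same argument with one step gives the $L^1$ statement. Applied to the indicator that the seed is not in Branch 1, it gives the last assertion. ∎

Consequently, one deterministic choice of seeds makes any finite number of these approximations as accurate as we wish.

## Appendix B. Proof of Theorem 1

*Necessity.* Let $b$ be forced by $(\Omega^n)$, let $S$ be a potential coalition, and let $f\in D$. Merge the members of $S$ into one player with strategy set $\prod_{k\in S}\Omega_k^n$ and payoff $\Phi_S$. Let $m^n$ be a mixed equilibrium of the merged finite game.

By (2), any deviation by a member of $S$ changes its weighted payoff by the same amount as $\Phi_S$. Hence $m^n$ is a correlated equilibrium of $\mathcal G(\Omega^n)$, and so $m^n\to b$.

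Choose $f^n\in\Omega^n$ converging to $f$ in $d$. Optimality of the merged player gives $\Gamma_S(m^n,f^n)\ge0$. By (4), $\Gamma_S(\pi,f^n)\to\Gamma_S(\pi,f)$ uniformly in $\pi$, and $\Gamma_S(\cdot,f)$ is a finite linear combination of members of $\mathcal S$. Thus $\Gamma_S(b,f)\ge0$. Any $f\in\Pi$ belongs to some reference family, so (5) is necessary.

*Sufficiency.* Assume (5), and enumerate $\mathcal S$. Let $\mathcal P_n$ say that every correlated equilibrium $m$ satisfies $|\Psi(m)-\Psi(b)|<1/n$ for the first $n$ statistics. Statistics are $d$-Lipschitz, and the correlated equilibria of a finite game form a compact set that is upper hemicontinuous in the payoffs. So $\mathcal P_n$ is open. We verify the hypothesis of Lemma 1.

Fix $n$ and $F$, and let $\delta$ be as small as we wish. Use the profiles of Assumption 2 in Lemma 2, so that $h=\min_kh_k>0$. Apply Lemma 3 with $\tau=h/2$, and multiply its payments by $1-\delta$. By (5), (9) and (11),

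$$\sum_k\bar\nu_kG_k(f,t)\ge h/2\qquad\text{for all }f\in F\text{ and all }t.$$

The payments and $\varepsilon$ do not depend on $T$, so Lemma 2 applies for all large $T$. Below, $C$ denotes constants that do not depend on $T$. In particular, $|G_k|\le C$.

For $t_k<T$, let $G_k'$ be $T$ times the gain of agent $k$ from climbing one level in the deterministic class. By Lemma 4, we may arrange that $|G_k'-G_k|\le h/8$ everywhere. Put

$$Z=\sum_{k:\,t_k<T}\bar\nu_kG_k',\qquad\Lambda=\sum_k\nu_k,\qquad t_{\min}=\min_kt_k.$$

Then $Z\ge-C$ and $C^{-1}e^{-\varepsilon t_{\min}}\le\Lambda\le Ce^{-\varepsilon t_{\min}}$. If $t_{\min}\le(1-\delta/2)T$, the agents at level $T$ have total normalized weight at most $Ce^{-\varepsilon\delta T/2}$. So $Z\ge h/4$ at these profiles when $T$ is large.

Let $m$ be a correlated equilibrium. Given its own parameter, no agent gains by climbing one level. Multiply each of these inequalities by $\nu_k$, which depends only on that parameter, and add them. This gives $\mathbb E_m[\Lambda Z]\le0$. Splitting the expectation at $t_{\min}=(1-\delta/2)T$, we obtain

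$$e^{-\varepsilon(1-\delta)T}\,m\{t_{\min}\le(1-\delta)T\}\le Ce^{-\varepsilon(1-\delta/2)T}.$$

For large $T$, it follows that $m\{t_{\min}\le(1-\delta)T\}\le\delta$.

At every other parameter profile, consider the event that the seed is in Branch 1 and $u<1-\delta$. It has probability at least $1-2\delta$, and on it all agents follow $b$. Hence, for each of the first $n$ statistics,

$$|\Psi(m)-\Psi(b)|\le6\delta\sup|\psi|+(\text{error from Lemma 4}).$$

This is below $1/n$ when $\delta$ and the error are small. The level-zero policies are within $2\delta$ of $F$. Lemma 1 completes the proof. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Say that $k$ *depends on* $j$ if $\Delta_RV_k\ne0$ for some rectangle of the pair. Since no pair is aligned, we can choose the payments for $k<j$ as follows.

- If $k$ depends on $j$, take $v^{kj}(0)\in L_{kj}$ with $v_k^{kj}(0)=2M$ and $v_j^{kj}(0)\le0$.
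- If $j$ depends on $k$, take $v^{kj}(-1)\in L_{kj}$ with $v_j^{kj}(-1)=-2M$ and $v_k^{kj}(-1)\ge0$.
- All other values are zero.

The terms depend only on the game, so Lemma 2 applies with $T=O(\delta^{-1}\log\delta^{-1})$. As before, use the profiles of Assumption 2.

Suppose that agent $k$ has the lowest level, possibly tied, and that $t_k<T$. By (10), every contribution to $P_k(t)$ is nonnegative. There are two cases.

- If $k$ depends on an agent tied with it, then $P_k\ge2M\ge|g_k|$.
- Otherwise, the policies of the tied agents do not affect $g_k$. Then $g_k=V_k(b)-V_k(b[f_k])\ge0$, because $b$ is a CCE.

In both cases $G_k\ge h_k>0$. These finitely many strict inequalities survive Lemma 4.

Thus, against opponents whose levels are all at least $t$, where $t<T$, every policy of level at most $t$ is strictly worse than its version one level higher. After $T$ rounds of elimination, or of best responses, only level $T$ remains. Each agent has one policy at that level, which we give a single parameter. By (8) and Lemma 4, any finitely many prescribed statistics of this profile are within $O(\delta)$ of those of $b$.

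Let $\mathcal P_n$ say that elimination leaves one profile, whose first $n$ statistics differ from those of $b$ by less than $1/n$. This property is open, and Lemma 1 proves Theorem 2.

For Corollary 1, two aligned agents form a weighted MPG by the four-cycle criterion. Otherwise Theorem 2 applies. An agent can switch to $f_k$ exactly on the contexts where this helps, so the Nash gap of $\pi^n$ is at least $\mathrm{Reg}_{k,f}(\pi^n)$. This converges to $\mathrm{Reg}_{k,f}(b)$, which by Jensen's inequality is at least the stated integral. ∎

## Appendix D. Proof of Theorem 3

For stationary randomized joint policies $\mu,\mu'$, the performance difference identity (Kakade and Langford, 2002) states that

$$V_k(\mu')-V_k(\mu)=\int\eta^{\mu'}(dx)\int Q_k^\mu(x,a)\,(\mu'-\mu)(da\mid x).\tag{13}$$

Under Assumption 3, $\rho\le\eta^\mu\le c_p\rho/(1-\gamma)$. We first record three facts.

**(F1) Continuity.** Suppose that the actions of $\mu$ and $\mu'$ can be coupled so that $\int\mathbb E|a-a'|\,\rho(dx)\le\zeta$. Then the values, the occupancy measures (in total variation) and the functions $Q_k$ (in supremum norm) differ by $o(1)$ as $\zeta\to0$, uniformly in $\mu,\mu'$.

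Indeed, the moduli of continuity of $r_k(x,\cdot)$ and $p(\cdot\mid x,\cdot)$ are bounded and tend to zero for each $x$. By dominated convergence and Markov's inequality, the $\rho$-averaged discrepancy in one step is $o(1)$. All state laws are at most $c_p\rho$. So two chains started together from $\rho$, or from any $p(\cdot\mid x,a)$, can be coupled over any fixed horizon with failure probability $o(1)$. Discounting controls the tail. By the same dominated convergence argument, the stage payoffs $U_k$ are uniformly continuous in $\|\cdot\|_1$.

**(F2) Distant policies lose.** For each $\zeta>0$, the loss $V_k(\pi^*)-V_k(\pi^*[f_k])$ is bounded below by a positive constant on $\{\|f_k-\pi_k^*\|_1\ge\zeta\}$.

By (13), this loss is at least

$$\int\big(Q_k^*(x,\pi^*(x))-Q_k^*(x,f_k(x),\pi^*_{-k}(x))\big)\,\rho(dx),$$

and the integrand is nonnegative. If the integral tends to zero along a sequence, the integrand does so almost everywhere along a subsequence. Compactness and uniqueness of the maximizer then give $f_k\to\pi_k^*$ almost everywhere, and hence in $L^1$.

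**(F3) Supports are close.** For each $\zeta>0$ there is $\zeta'>0$, independent of the class, with this property. If a mixed equilibrium $m$ has $\mathbb E\|\pi-\pi^*\|_1\le\zeta'$, then every policy in its support is within $\zeta$ of the corresponding $\pi_k^*$ in $L^1$.

Some policy in the support of $m_k$ is within $\zeta'$ of $\pi_k^*$, and all policies in that support earn the same against $m_{-k}$. By (F1), each of them therefore has loss $o(1)$ against $\pi^*_{-k}$ as $\zeta'\to0$. Now apply (F2).

*Proof of (a).* Suppose that no $\theta$ satisfies (6). The vectors $(\Gamma_S(b,\pi^*))_S$, as $b$ ranges over correlated policies, form a convex set. If this set missed the open positive orthant, a separating hyperplane would give (6). So there are $b$ and $\tau>0$ with $\Gamma_S(b,\pi^*)\ge4\tau$ for every potential coalition $S$ of $U$. Taking $S=\{k\}$ shows that

$$\beta_k=\int_0^1\|b_k^\omega-\pi_k^*\|_1\,d\omega>0.$$

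Apply Lemma 3 to the stage game, with the one-profile class $\{\pi^*\}$ and tolerance $\tau$. Now let $F$ be any finite class and $\delta\le1/2$. Apply Lemma 2 with these payments multiplied by $1-\delta$, and with $\pi^{k,0}=\pi^{k,1}$. Formula (9), which we may also evaluate at $f=\pi^*$, gives

$$\sum_k\bar\nu_kG_k(\pi^*,t)\ge\tfrac32\tau\qquad\text{for all }t.$$

By (8), raising one level changes $\mu^{f,t}(\cdot\mid x)$ by a signed measure of total variation at most $C_0/T$. The constant $C_0$ is independent of $x$, $F$, $\delta$ and $T$.

Let $\zeta\le\min_k\beta_k/8$. Call $(f,t)$ *near* if $\mathbb E\|\sigma_k^{f_k,t_k}-\pi_k^*\|_1\le2\zeta$ for every $k$. Branch 1 then gives

$$\tfrac{t_k}T\,\beta_k+\big(1-\tfrac{t_k}T\big)\|f_k-\pi_k^*\|_1\le4\zeta.$$

Hence $t_k\le T/2$ and $\|f_k-\pi_k^*\|_1\le8\zeta$. Write $\mu_k^+$ for the joint policy after agent $k$ climbs one level. By (13), (F1) and the bound $C_0/T$, at every near profile

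$$T\big(V_k(\mu_k^+)-V_k(\mu^{f,t})\big)=G_k(f,t)+o(1)=G_k(\pi^*,t)+o(1).$$

The errors vanish as $\zeta\to0$ and $T\to\infty$, uniformly in $F$ and $\delta$. Fix $\zeta$ small, independently of $F$ and $\delta$, and then take $T$ large. The $\bar\nu$-weighted sum of the left sides is then at least $\tau$ at every near profile.

Remove the seed by Lemma 4. At every parameter profile whose policies are all within $\zeta$ of $\pi^*$, every agent can climb, and the $\nu$-weighted sum of the gains from climbing is positive. A mixed equilibrium cannot be supported on such profiles, since each agent's expected weighted gain is at most zero. By (F3), every mixed equilibrium satisfies $\mathbb E\|\pi-\pi^*\|_1>\zeta'$.

This property is open, and $\zeta'$ does not depend on $F$ or $\delta$. Lemma 1 gives a universal sequence all of whose classes have it. This contradicts the hypothesis and proves (6).

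If no pair is aligned, the potential coalitions are single agents. Test (6) with profiles equal to a fixed action $a$ on a Borel set and to $\pi^*$ elsewhere. Since $\eta^*\ge\rho$, this gives (7) almost everywhere for each $a$. A countable dense set of actions and continuity give (7) for all $a$ simultaneously.

*Proof of (b).* With finite actions, $d$ and the $L^1$ distance are equivalent. Apply (13) with $\mu'=\pi$ and $\mu=\pi[\pi_k^*]$. The measure $\eta^\pi$ is the same for every $k$, and the integrands vanish where $\pi=\pi^*$. By (F1), there is $\zeta>0$ such that, whenever $d(\pi_k,\pi_k^*)\le\zeta$ for all $k$,

$$\sum_k\theta_k\big(V_k(\pi)-V_k(\pi[\pi_k^*])\big)\le-\tfrac{c_0}2\,\rho\{\pi\ne\pi^*\}.$$

Let $\epsilon_n=\max_kd(\pi_k^*,\Omega_k^n)$, which tends to zero because $D$ is dense. For large $n$, restrict each $\Omega_k^n$ to the policies within $\zeta$ of $\pi_k^*$, and let $m^n$ be a mixed equilibrium of this smaller game.

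Each agent can deviate to its best approximation of $\pi_k^*$. Since the values are $d$-Lipschitz, $V_k(m^n)\ge V_k(m^n[\pi_k^*])-O(\epsilon_n)$. Averaging the displayed inequality over $m^n$ gives

$$\mathbb E_{m^n}\,\rho\{\pi\ne\pi^*\}=O(\epsilon_n).$$

By (F1) and (F2), every excluded policy is strictly worse than $m_k^n$ against $m^n_{-k}$ when $n$ is large. Hence $m^n$ is a mixed equilibrium of $\mathcal G(\Omega^n)$, and it satisfies the stated bound. ∎
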